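# The least risk of minimax polynomial shrinkage estimators of a multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimators of the mean of $X\sim N_p(\theta,I_p)$ whose shrinkage factor is a polynomial of degree at most $m$ in $1/\|X\|^2$, under the balanced loss with weight $\omega$. Among those that are minimax, the least risk ratio to the maximum likelihood estimator at the origin is $\omega+(1-\omega)\rho$, where $\rho$ depends only on $p$ and $m$. We find $\rho$ exactly for $m\le2$, and asymptotically as $p\to\infty$ for $m=3,4$. If $m\to\infty$ and $m/p\to0$, we prove that $-\log\rho\sim 2^{-1/2}m\log(p/m)$. If $m$ is proportional to $p$, then $\rho$ is exponentially small, and we give the exponent in terms of elliptic integrals. At the largest degree compatible with a finite risk, $\rho=e^{-(\kappa+o(1))p}$ with $\kappa\approx0.098$. The results for growing degree extend to estimators that keep a fixed fraction, less than one, of the James-Stein gain at every $\theta$.

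## 1. Introduction

The mean of a multivariate normal distribution is the basic example in which shrinkage improves the maximum likelihood estimator (MLE), as Stein [18] and James and Stein [11] discovered. The James-Stein estimator can itself be improved. Baranchik [1] took its positive part, and Li and Kuo [12] and Guo and Pal [8] added negative powers of $\|X\|$ to its shrinkage factor. Maruyama and Takemura [14, 15] have recently given a new sufficient condition for dominating it and a new smooth family of dominating estimators.

Benkhaled, Terbeche and Hamdaoui [2] studied factors that are polynomials in $1/\|X\|^2$, under the balanced loss of Zellner [20]. By adding one term at a time, they obtained minimax estimators of degrees one to four, each improving on the one before. They concluded that a higher degree gives a much better estimator. Their tables show that the gain over the MLE is largest near $\theta=0$. Under quadratic loss, however, all four estimators have risk $2+O(1/p)$ at that point.

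In this work we determine how far this risk can be lowered by a minimax polynomial estimator of a given degree. The problem of doing well at a point under a bound on the maximal risk goes back to Hodges and Lehmann [10]; see also Bickel [5] and Berger [3]. The closest lower bound known to us is that of Hansen [9]. It concerns orthogonally invariant estimators satisfying a sufficient condition for minimaxity due to Efron and Morris, and it involves no degree. Our lower bounds use only the risk function, and they show that the degree is a real obstruction.

Let $\rho_2(p,m)$ be the least risk ratio to the MLE at the origin, under quadratic loss, among minimax polynomial estimators of degree at most $m$. A finite risk requires $4m<p+2$. We prove the following.

* For $p\ge7$ we have $\rho_2(p,2)=8/(p(p-2))$. As $p\to\infty$, $\rho_2(p,3)\sim8/p^2$ and $\rho_2(p,4)\sim192/p^3$. Thus the third degree brings nothing to first order (Theorem 3.6).
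* If $m\to\infty$ and $m/p\to0$, then $-\log\rho_2(p,m)\sim m\log(p/m)/\sqrt2$ (Theorem 3.7). Without minimaxity, the factor $1/\sqrt2$ would be $1$.
* If $4m/p$ has a limit in $(0,1]$, then $-p^{-1}\log\rho_2(p,m)$ has an explicit positive limit (Theorem 3.9). Even at the largest degree, this limit is strictly below the exponent attained by a minimax positive-part estimator (Corollary 3.10).

The last two results are proved in a more general form, in which the estimator must keep a fixed fraction of the James-Stein gain at every $\theta$. The fraction may be any number in $[0,1)$. We do not require domination of the James-Stein estimator itself.

Several tools are borrowed. Averaging the risk over normal priors is the device of Efron and Morris [6]. The constant $1/\sqrt2$ comes from the incomplete polynomials of Lorentz [13] and Saff and Varga [17]. The potential theory follows the methods of Saff and Totik [16] and Gonchar and Rakhmanov [7]. Our contribution is to reduce the statistical problem to extremal problems of this kind, in both directions, and to solve them.

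Section 2 collects the preliminaries. Section 3 contains the main results, and Section 4 gives some numerical values. Three technical lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $p\ge3$ and
$$n=\frac p2,\qquad U=\|X\|^2,\qquad \lambda=\|\theta\|^2,\qquad J(u)=u-1-\log u .$$
The function $J$ is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. The letter $C$ denotes positive constants that may depend on fixed parameters, but not on $p$, $m$ or $\theta$.

We need three classical inequalities, due to Nikolskii, Bernstein and Bernstein-Walsh; see [4, 16].

**Lemma 2.1.** *Let $P$ be a real polynomial of degree at most $d$.*

*i) For every compact interval $I$ of length $|I|>0$, $\max_IP^2\le(d+1)^2|I|^{-1}\int_IP^2$.*

*ii) For $0<t<1$, $|P'(t)|\le d\,(t(1-t))^{-1/2}\max_{[0,1]}|P|$.*

*iii) Every coefficient of $P$ has modulus at most $6^d\max_{[0,1]}|P|$.*

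Let $W=p/\chi^2_{p+2}$. A comparison of chi-square densities gives
$$E_0\big[U\varphi(p/U)\big]=p\,E\varphi(W).\tag{2.1}$$
The variable $1/W$ has density
$$A_ne^{-nJ(u)},\qquad A_n=\frac{n^{n+1}e^{-n}}{\Gamma(n+1)}\sim\sqrt{\frac n{2\pi}} .\tag{2.2}$$
For integers $1\le s\le p/8$ we have $E(\chi^2_{p+2}-p)^{2s}\le(Cps)^s$ and $E(\chi^2_{p+2})^{-2s}\le(2/p)^{2s}$. By the Cauchy-Schwarz inequality,
$$E|1-W|^s\le(Cs/p)^{s/2}.\tag{2.3}$$
In particular $W\to1$ in probability, and $\sqrt n(1-W)\to N(0,1)$ with convergence of all moments.

The ratio of the density of $U$ under $\theta$ to its density under $0$ is
$$\ell_\lambda(U)=e^{-\lambda/2}\sum_{i\ge0}\frac{(\lambda U/4)^i}{i!\,n(n+1)\cdots(n+i-1)} .$$
Consequently,
$$e^{-\lambda/2}\le\ell_\lambda(U)\le e^{-\lambda(1-U/p)/2}.\tag{2.4}$$

We call a probability measure $\nu$ on $\mathbb R$ *regular* if it has compact support and a density in $L^{3/2}$. Its potential
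$$\Pi_\nu(z)=\int\log|z-y|\,d\nu(y)$$
is then continuous on $\mathbb C$, by Hölder's inequality. It is harmonic off the support and equals $\log|z|+o(1)$ at infinity. The next two lemmas are standard, and we include their proofs in the Appendix.

**Lemma 2.2.** *Let $\nu$ be regular. There are real monic polynomials $P_d$ of degree $d$ such that, for every compact interval $I$ of positive length,*
$$\sup_{\mathbb R}\big(d^{-1}\log|P_d|-\Pi_\nu\big)\to0\qquad\text{and}\qquad\max_I\big(d^{-1}\log|P_d|-\Pi_\nu\big)\to0 .$$

**Lemma 2.3.** *Let $0<\vartheta<1$. There are a regular measure $\nu$ on $[\vartheta^2,1]$ and a real number $K_\vartheta$ such that*
$$g(z)=\vartheta\log|z|+(1-\vartheta)\Pi_\nu(z)+K_\vartheta$$
*vanishes on $[\vartheta^2,1]$ and is negative on $[0,\vartheta^2)$. If a polynomial $P$ of degree at most $m$ has a zero of order at least $\vartheta m$ at $0$, then $|P(z)|\le e^{mg(z)}\max_{[\vartheta^2,1]}|P|$.*

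## 3. Main results

We observe $X\sim N_p(\theta,I_p)$. For $0\le\omega<1$, let $R_\omega$ be the risk under the balanced loss
$$L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2,$$
and write $R=R_0$. Expanding the squares gives the well-known identity
$$\frac{R_\omega(\omega X+(1-\omega)\delta,\theta)}{R_\omega(X,\theta)}=\omega+(1-\omega)\frac{R(\delta,\theta)}p .\tag{3.1}$$
The map $\delta\mapsto\omega X+(1-\omega)\delta$ is a bijection of the class of polynomial estimators below, and it preserves degrees. So we may take $\omega=0$, and (3.1) transfers every result to the balanced loss.

Let $\mathcal P_m$ be the set of real polynomials $h$ of degree at most $m$ with $h(0)=1$. Put
$$\delta_h=h(p/U)\,X,\qquad r(h)=\frac{R(\delta_h,0)}p=E\,h(W)^2 .$$
If $h$ has degree exactly $m$, the risk is finite if and only if $4m<p+2$. We always assume this inequality, and that $m\ge1$.

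**Definition 3.1.** *For $1<c\le2$, let $\mathcal D_c(p,m)$ be the set of $h\in\mathcal P_m$ such that*
$$R(\delta_h,\theta)\le p-c(2-c)(p-2)^2E_\theta(1/U)\qquad\text{for all }\theta .\tag{3.2}$$
*Put $\rho_c(p,m)=\inf\{r(h):h\in\mathcal D_c(p,m)\}$.*

The right side of (3.2) is the risk of $(1-c(p-2)/U)X$. So (3.2) asks for at least the fraction $c(2-c)$ of the James-Stein gain over $X$. The case $c=2$ is exactly minimaxity, while $c=1.1$ keeps $99\%$ of the gain. The James-Stein estimator satisfies (3.2), hence $\rho_c(p,m)\le2/p$.

**Proposition 3.2.** *i) The minimum of $r$ over all of $\mathcal P_m$ is $\binom nm^{-1}$.*

*ii) For all $h\in\mathcal P_m$ and all $\theta$, $R(\delta_h,\theta)\ge\frac1{17}\min\{1,R(\delta_h,0)\}$.*

**Proof.** i) As $h$ runs over $\mathcal P_m$, $P(y)=y^mh(n/y)$ runs over the monic polynomials of degree $m$, and
$$r(h)=\frac1{\Gamma(n+1)}\int_0^\infty P(y)^2y^{n-2m}e^{-y}\,dy .$$
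The monic Laguerre polynomial minimizes the integral, with value $m!\,\Gamma(n-m+1)$.

ii) The risk depends only on $\lambda$. Put $\Delta=\min(1,\sqrt\lambda)$, and take $\theta_1,\theta_2$ of norm $\sqrt\lambda$ at distance $2\Delta$. We have $\|\delta_h-\theta_1\|^2+\|\delta_h-\theta_2\|^2\ge2\Delta^2$. The minimum of the two normal densities has integral at least $P(|N(0,1)|>1)>1/4$. Hence $R(\delta_h,\theta)\ge\Delta^2/4$, which settles the case $\lambda\ge1$. For $\lambda\le1$, (2.4) gives
$$R(\delta_h,0)\le e^{1/2}E_\theta\|\delta_h\|^2\le2e^{1/2}\big(R(\delta_h,\theta)+\lambda\big)\le10e^{1/2}R(\delta_h,\theta).\qquad\blacksquare$$

By ii), replacing $R(\delta_h,0)$ by $\inf_\theta R(\delta_h,\theta)$ changes $\rho_c$ by a factor of at most $34$. Theorems 3.7 and 3.9 therefore describe the lowest point of any risk function in the class.

### 3.1 Necessary and sufficient conditions

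**Proposition 3.3.** *If $h\in\mathcal D_c(p,m)$, then for $0<B<1$,*
$$E\big(h(BW)-1+B\big)^2\le B^2\big((c-1)^2+2c(2-c)/p\big)\le B^2 .\tag{3.3}$$
*Consequently:*

*i) $\max_{[0,1]}|h|\le Cm$;*

*ii) a sequence $h_p\in\mathcal D_c(p,m_p)$, with $p\to\infty$, cannot tend to $0$ uniformly on an open interval that meets $(0,1/c)$.*

**Proof.** Average (3.2) over the prior $N_p(0,(B^{-1}-1)I_p)$. Marginally $BU\sim\chi^2_p$, and the posterior law is $N_p((1-B)X,(1-B)I_p)$. By (2.1), we get
$$p(1-B)+\frac pB\,E\big(h(BW)-1+B\big)^2\le p-c(2-c)(p-2)B,$$
which is (3.3).

By Minkowski's inequality, $E\,h(BW)^2\le1$. Integrating over $B\in(0,1)$ yields
$$1\ge E\Big[\frac1W\int_0^Wh^2\Big]\ge\frac12P(1\le W\le2)\int_0^1h^2 .$$
The probability is bounded below uniformly in $p$, so i) follows from Lemma 2.1 i).

If $h_p\to0$ uniformly near some $B<1/c$, then (3.3) gives $1-B\le(c-1)B$ in the limit, because $W\to1$. This is impossible, and ii) follows. $\blacksquare$

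**Proposition 3.4.** *Fix $T>1$ and $0<\varepsilon\le c-1$. Let $h=h_p\in\mathcal P_{m_p}$, and put $f(t)=(1-h(t))/t$. Suppose that, as $p\to\infty$,*

*a) $|f-1|\le c-1-\varepsilon$ on $[0,T]$ for all large $p$;*

*b) $\max_{[0,T]}|h'|=o(p)$;*

*c) $E\big[W^2\big(h(W)^2+h'(W)^2\big)\mathbf 1_{W>T}\big]\to0$.*

*Then $h\in\mathcal D_c(p,m_p)$ for all large $p$.*

**Proof.** The derivatives of $\delta_h$ are $O(\|x\|^{-2m})$ at the origin, and $2m<p$. So Stein's identity [19] applies. With $t=p/U$, it gives
$$R(\delta_h,\theta)=p-p\,E_\theta\Big[t\Big(f(t)(2-f(t))+\frac4ph'(t)\Big)\Big].\tag{3.4}$$
Since $(p-2)^2/U\le pt$, it suffices to show that $E_\theta D(t)\ge0$, where
$$D(t)=t\Big((c-1)^2-(f(t)-1)^2+\frac4ph'(t)\Big).$$
By a) and b), $D(t)\ge\varepsilon^2t/2$ on $[0,T]$ for large $p$. For $t>T$ we have
$$|D(t)-\varepsilon^2t/2|\le Ct\big(1+h(t)^2+h'(t)^2\big).$$
On the event $t>T$, (2.4) gives $\ell_\lambda(U)\le e^{-\lambda(1-1/T)/2}$. This is at most $p/(p+\lambda)$ as soon as $p\ge2/(1-1/T)$. Jensen's inequality gives $E_\theta t\ge p/(p+\lambda)$. Using (2.1), we obtain
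$$E_\theta D(t)\ge\frac p{p+\lambda}\Big(\frac{\varepsilon^2}2-C\,E\big[W^2\big(1+h(W)^2+h'(W)^2\big)\mathbf 1_{W>T}\big]\Big).$$
The bracket does not depend on $\theta$. It is positive for large $p$, by c) and (2.3). $\blacksquare$

The next proposition builds an estimator satisfying (3.2) from a polynomial about which only size information is known. For a polynomial $Q$ and $t\ge0$, let $Q^*(t)$ be the maximum of $|Q|$ between $t$ and $1$.

**Proposition 3.5.** *Fix a compact interval $I\subset(1/c,1)$ and a number $T>1$. Let $d=d_p\to\infty$ with $\limsup8d/p<1$. Let $Q=Q_p$ be real polynomials of degree at most $d$ such that*
$$\max_I|Q|=1,\qquad\log\max_{[0,T]}|Q|=o(d).$$
*Then there are integers $N=o(d)$ with the following property. If*
$$M_p=E\big[(2+W)^NQ^*(W)^4\big]\to0,$$
*then $\rho_c(p,2d+N)\le M_p$ for all large $p$.*

**Proof.** Decreasing $T$, we may assume that $T<\min(c,3/2)$. Choose integers $l=o(d)$ such that
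$$\log d+\log\max_{[0,T]}|Q|=o(l),$$
and put $N=9l$. Let $t_0=t_0(p)\in I$ satisfy $|Q(t_0)|=1$. Define
$$G(t)=Q(t)\big(1-(t-t_0)^2\big)^l,\qquad w=\frac{G^2}{\int_0^1G^2},\qquad S(t)=\int_t^1w,$$
and
$$h(t)=\Big(1-\frac t{t_0}\Big)S(t).$$
Then $h(0)=1$ and $\deg h\le2d+4l+2\le2d+N$. For large $p$ we also have $4(2d+N)<p+2$.

Since $|G(t_0)|=1$, Lemma 2.1 i) gives $w\le(d+2l+1)^2G^2$. This has two consequences. First, $|t-t_0|\le1$ on $[0,T]$, so the choice of $l$ implies that, for every fixed $\eta>0$,
$$\sup\{w(t):0\le t\le T,\ |t-t_0|\ge\eta\}\to0 .\tag{3.5}$$
Second, $|h(t)|+|h'(t)|\le Cd^2(2+t)^{4l+2}Q^*(t)^2$ for all $t\ge0$. As $\log d=o(l)$, for large $p$ this yields
$$(1+t^2)\big(h(t)^2+h'(t)^2\big)\le(2+t)^NQ^*(t)^4 .$$
Hence $r(h)\le M_p$, and condition c) of Proposition 3.4 holds.

To check a), write
$$f(t)=\frac{1-S(t)}t+\frac{S(t)}{t_0},$$
and fix $t_*$ with $1/c<t_*<\min I$. There are three ranges.

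* On $[0,t_*]$, (3.5) gives $1-S(t)=\int_0^tw=o(1)\,t$, so $f=1/t_0+o(1)$ uniformly.
* On $[t_*,1]$, $f$ is a convex combination of $1/t$ and $1/t_0$, so $1\le f\le1/t_*$.
* On $[1,T]$, (3.5) gives $S=o(1)$, so $f=1/t+o(1)$ uniformly.

Both $1/t_*-1$ and $1-1/T$ are smaller than $c-1$, which proves a).

Finally, $h'=-S/t_0-(1-t/t_0)w$. Since $0\le S\le1$ on $[0,1]$, Lemma 2.1 ii) gives $w\le Cd$ on a fixed neighbourhood of $I$. Together with (3.5), this shows that for each small fixed $\eta$ we have $\max_{[0,T]}|h'|\le C\eta d+C$ for large $p$, with $C$ independent of $\eta$. So b) holds, and Proposition 3.4 applies. $\blacksquare$

### 3.2 Minimax estimators of degree at most four

**Theorem 3.6.** *i) We have $\rho_2(p,1)=2/p$. For $p\ge7$ we have $\rho_2(p,2)=8/(p(p-2))$, attained by the minimax estimator*
$$\delta^*=\Big(1-\frac{2(p-4)}{\|X\|^2}+\frac{(p-4)(p-6)}{\|X\|^4}\Big)X .\tag{3.6}$$

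*ii) As $p\to\infty$, $\rho_2(p,3)\sim8/p^2$ and $\rho_2(p,4)\sim192/p^3$.*

**Proof.** i) The lower bounds are those of Proposition 3.2 i), and the James-Stein estimator attains the first. For $\delta^*$, (3.4) becomes
$$p-R(\delta^*,\theta)=8(p-4)E\,U^{-1}+(p-4)^2(p-6)\big(2E\,U^{-2}-(p-6)E\,U^{-3}\big).$$
As in [2], the Poisson mixture representation of $U$ gives $(p-6)E\,U^{-3}\le E\,U^{-2}$. Hence $\delta^*$ is minimax. At $\theta=0$ the right side equals $(p-4)(p+2)/(p-2)$, so $R(\delta^*,0)=8/(p-2)$.

ii) Let $j\in\{2,3\}$. Suppose that $h_p\in\mathcal D_2(p,j+1)$ and that $n^jr(h_p)$ has a finite limit $L$ along a subsequence. By Proposition 3.3 i), we may assume that $h_p$ converges to some $P\in\mathcal P_{j+1}$. In the limit, (3.3) gives $P(B)\ge1-2B$ on $(0,1)$, so $P'(0)\ge-2$.

Write $h_p(1-x)=\sum_ie_ix^i$ and $Z=\sqrt n(1-W)$. Then
$$n^jr(h_p)=E\Big(\sum_{i=0}^{j+1}e_in^{(j-i)/2}Z^i\Big)^2 .$$
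The Gram matrix of $1,Z,\dots,Z^{j+1}$ converges to that of a standard normal variable, which is positive definite. So the numbers $e_in^{(j-i)/2}$ are bounded, and $e_i\to0$ for $i<j$. Thus
$$P(t)=(1-t)^j(1+\beta t),\qquad\beta=P'(0)+j\ge j-2,$$
and $e_j\to1+\beta\ge j-1$. The coefficient of $Z^{j+1}$ tends to $0$. The least Gaussian mean square of a monic polynomial of degree $j$ is $j!$, attained by the Hermite polynomial. Hence $L\ge j!\,(j-1)^2$, which gives both lower bounds.

For $m=3$, the matching upper bound follows from i). For $m=4$, fix $1<\beta<3$ and take
$$h_p(t)=\frac{(1-t)^3-3(1-t)/n}{1-3/n}\,(1+\beta t).$$
The corresponding $f$ converges to a polynomial $f_\infty$, which satisfies
$$f_\infty=t(6-8t+3t^2)+(3-\beta)(1-t)^3,\qquad2-f_\infty=t^2(2-t)+(\beta-1)(1-t)^3 .$$
Both expressions are positive on $[0,1]$, hence on some $[0,T]$ with $T>1$. So a) of Proposition 3.4 holds with $c=2$. Conditions b) and c) hold because the degree and the coefficients are bounded. Thus $\delta_{h_p}$ is minimax for large $p$. Moreover $n^3r(h_p)\to6(1+\beta)^2$, and we let $\beta\downarrow1$. $\blacksquare$

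### 3.3 Degrees that are small compared with the dimension

**Theorem 3.7.** *Fix $1<c\le2$. If $m\to\infty$ and $m/p\to0$, then*
$$-\log\rho_c(p,m)\sim\sqrt{1-\frac1c}\;\,m\log\frac pm .$$

**Proof.** Put $\vartheta_c=\sqrt{1-1/c}$ and $\eta=\sqrt{m/p}$.

*Lower bound for the risk.* Suppose that for some $\zeta>\vartheta_c$ there are, along a subsequence, $h\in\mathcal D_c(p,m)$ with $r(h)\le\eta^{2\zeta m}$. Fix $\vartheta$ with $\vartheta_c<\vartheta<\min(\zeta,1)$.

By (2.2), the density of $W$ is at least $\eta^{-1}e^{-Cm}$ on $[1-\eta,1]$. Lemma 2.1 i) therefore gives
$$\max_{[1-\eta,1]}|h|\le C^m\eta^{\zeta m}.$$
Write $h(1-x)=\sum e_ix^i$. Lemma 2.1 iii), applied to $h(1-\eta x)$, gives $|e_i|\le C^m\eta^{\zeta m-i}$. Hence
$$\sum_{i<\vartheta m}|e_i|\le(m+1)\big(C\eta^{\zeta-\vartheta}\big)^m\to0 .$$
By Proposition 3.3 i), the polynomial $P(x)=\sum_{i\ge\vartheta m}e_ix^i$ is then bounded by $Cm$ on $[0,1]$. By Lemma 2.3, $P\to0$ locally uniformly on $[0,\vartheta^2)$. So $h\to0$ locally uniformly on $(1-\vartheta^2,1]$. As $1-\vartheta^2<1/c$, this contradicts Proposition 3.3 ii).

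*Upper bound for the risk.* Fix $0<\vartheta<\vartheta_c$ and $0<\tau<1$. Put $d=\lfloor\tau m/2\rfloor$ and $j=\lceil\vartheta d\rceil$. Take $\nu$, $g$ and $K_\vartheta$ from Lemma 2.3, and the polynomials $P_d$ from Lemma 2.2. Define
$$\widetilde Q(t)=e^{dK_\vartheta}(1-t)^jP_{d-j}(1-t).$$
Choose a compact interval $I\subset(1/c,1-\vartheta^2)$ of positive length. Since $g(0)=-\infty$, we can choose $1<T<2$ with $g\le0$ on $[1-T,1]$. Uniformly on $[0,T]$,
$$d^{-1}\log|\widetilde Q(t)|\le g(1-t)+o(1)\le o(1).$$
As $g(1-t)=0$ on $I$, Lemma 2.2 also gives $\log\max_I|\widetilde Q|=o(d)$. Therefore $Q=\widetilde Q/\max_I|\widetilde Q|$ satisfies the hypotheses of Proposition 3.5.

By Lemma 2.1 iii), the coefficients of $Q$ in powers of $1-t$ are at most $C^d$, and those of order below $j$ vanish. Thus $Q^*(t)\le C^d\max(|1-t|^j,|1-t|^d)$. Using $2+t\le4\max(1,|1-t|)$ and (2.3), we get
$$M_p\le C^d\big(E|1-W|^{4j}+E|1-W|^{4d+N}\big)\le C^m(m/p)^{2j}\to0 .$$
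For large $p$ we have $2d+N\le m$, and so
$$-\log\rho_c(p,m)\ge(\vartheta\tau+o(1))\,m\log(p/m).$$
Let $\vartheta\uparrow\vartheta_c$ and $\tau\uparrow1$. $\blacksquare$

In this regime $\log\binom nm\sim m\log(p/m)$. By Proposition 3.2 i), minimaxity therefore multiplies the logarithm of the least risk ratio by exactly $1/\sqrt2$, to first order.

### 3.4 Degrees proportional to the dimension

Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals of modulus $k$. The ratio $\mathbf E/\mathbf K$ decreases continuously from $1$ to $0$ on $(0,1)$. Fix $1<c\le2$. For $0\le a<1$, define $k\in(0,1)$ and $b\in(a,c)$ by
$$\frac{\mathbf E(k)}{\mathbf K(k)}=\frac{c-1}{c-a},\qquad b=a+(c-a)k^2 .\tag{3.7}$$
Put
$$\Psi(z)=\frac1\pi\int_c^\infty\frac{(y-1)\,dy}{(y-z)\sqrt{(y-a)(y-b)(y-c)}},$$
and define
$$\alpha_c(a)=1-\sqrt{abc}\;\Psi(0),\tag{3.8}$$
$$\gamma_c(a)=J(c)-\int_b^c\sqrt{(u-a)(u-b)(c-u)}\;\Psi(u)\,\frac{du}u .\tag{3.9}$$
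The proof of the following lemma is postponed to the Appendix.

**Lemma 3.8.** *We have $b>1$. The functions $\alpha_c$ and $\gamma_c$ are continuous on $[0,1)$, and $0<\gamma_c<J(c)$. The function $\alpha_c$ maps $[0,1)$ onto $(0,1]$, with $\alpha_c(0)=1$.*

*For $0<a<1$, there is a regular measure $\nu$ with support $\Sigma=[0,1/c]\cup[1/b,1/a]$ such that $v=\alpha_c(a)\big(\Pi_\nu-\Pi_\nu(0)\big)$ satisfies:*

*i) $v=0$ on $[0,1/c]$, and $v<0$ on $(1/c,1]$;*

*ii) $v(t)\le J(1/t)-\gamma_c(a)$ for all $t>0$, with equality on $[1/b,1/a]$.*

**Theorem 3.9.** *Fix $1<c\le2$ and $0\le a_0<1$. If $p\to\infty$ with $4m<p+2$ and $4m/p\to\alpha_c(a_0)$, then*
$$\rho_c(p,m)=\exp\Big(-\frac p2\big(\gamma_c(a_0)+o(1)\big)\Big).$$
*This covers every limit of $4m/p$ in $(0,1]$. In particular, the infimum of $r(h)$ over the polynomials of all degrees that satisfy (3.2) is $\exp\big(-\frac p2(\gamma_c(0)+o(1))\big)$.*

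**Proof.** Put $\alpha_0=\alpha_c(a_0)$. Fix $0<a<1$, write $\alpha=\alpha_c(a)$ and $\gamma=\gamma_c(a)$, and take $\nu$ and $v$ from Lemma 3.8. We shall prove that
$$\min\Big(1,\frac{\alpha_0}\alpha\Big)\gamma\le\liminf\frac{-\log\rho_c}n\le\limsup\frac{-\log\rho_c}n\le\max\Big(1,\frac{\alpha_0}\alpha\Big)\gamma .\tag{3.10}$$
The theorem then follows by letting $a\to a_0$.

*Lower bound for the risk.* Suppose that the last inequality in (3.10) fails. Then there are $\tau>\max(1,\alpha_0/\alpha)$ and $\gamma'>\tau\gamma$ such that, along a subsequence, some $h\in\mathcal D_c(p,m)$ satisfies $r(h)\le e^{-n\gamma'}$.

Let $t$ range over a fixed compact subset of $(0,\infty)$. By (2.2), the density of $W$ on $[t,t+1/p]$ is at least $C^{-1}e^{-nJ(1/t)}$. Lemma 2.1 i) gives
$$\log|h(t)|\le\frac p4\big(J(1/t)-\gamma'\big)+C\log p .\tag{3.11}$$
Fix $\sigma>1$ close to $1$. If $\sigma t\in[1/b,1/a]$, then Lemma 3.8 ii) and $J\ge0$ give
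$$\tau v(\sigma t)=\tau J\Big(\frac1{\sigma t}\Big)-\tau\gamma\ge J\Big(\frac1{\sigma t}\Big)-\tau\gamma\ge J(1/t)-\gamma' .$$
The last step holds when $\sigma$ is close enough to $1$, because $\gamma'>\tau\gamma$. If instead $\sigma t\in[0,1/c]$, then $v(\sigma t)=0$, while $|h(t)|\le Cp$ by Proposition 3.3 i). Thus
$$H(z)=\log|h(z)|-\frac{\tau p}4\,v(\sigma z)$$
is at most $C\log p$ on $\sigma^{-1}\Sigma$.

The function $H$ is upper semicontinuous on $\mathbb C$ and subharmonic off $\sigma^{-1}\Sigma$. It tends to $-\infty$ at infinity, since $m<\tau\alpha p/4$ for large $p$. By the maximum principle, $H\le C\log p$ everywhere.

By Lemma 3.8 i), $v(\sigma t)<0$ for $1/(\sigma c)<t<1/\sigma$. So $h\to0$ locally uniformly on this interval. The interval meets $(0,1/c)$, which contradicts Proposition 3.3 ii).

*Upper bound for the risk.* Fix $0<\tau<\min(1,\alpha_0/\alpha)$. Fix $\sigma\in(1/c,1)$ so close to $1$ that
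$$\gamma'=\gamma-c(\sigma^{-1}-1)>0 .$$
We claim that
$$v(\sigma t)\le J(1/t)-\gamma'\qquad(t>0).\tag{3.12}$$
For $t\le1/c$, the left side is $0$ and $J(1/t)\ge J(c)>\gamma'$. For $t\ge1/c$, the claim follows from Lemma 3.8 ii) and
$$J\Big(\frac1{\sigma t}\Big)-J\Big(\frac1t\Big)=\frac{\sigma^{-1}-1}t+\log\sigma\le c(\sigma^{-1}-1).$$

Put $d=\lfloor\tau\alpha p/8\rfloor$, so that $\lim8d/p=\tau\alpha<\alpha_0\le1$. With $P_d$ from Lemma 2.2, let
$$\widetilde Q(t)=e^{-d\,\Pi_\nu(0)}P_d(\sigma t).$$
Choose a compact interval $I\subset(1/c,1/(\sigma c))$ of positive length, and put $T=1/\sigma$. Then $v(\sigma t)$ vanishes on $I$ and is nonpositive on $[0,T]$. By Lemma 2.2, the polynomial $Q=\widetilde Q/\max_I|\widetilde Q|$ satisfies
$$\log|Q(t)|\le\frac d\alpha\,v(\sigma t)+o(p)$$
uniformly on $\mathbb R$. In particular it satisfies the hypotheses of Proposition 3.5.

The function $J(1/t)$ increases as $t$ moves away from $1$ in either direction. So (3.12) gives, uniformly in $t>0$,
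$$Q^*(t)^4\le\exp\big(\tau n\,(J(1/t)-\gamma')+o(p)\big).$$
Since $\log(2+1/u)\le J(u)+2$ and $N=o(p)$, (2.2) yields
$$M_p\le e^{-\tau n\gamma'+o(p)}\int_0^\infty e^{-((1-\tau)n-N)J(u)}\,du\le e^{-\tau n\gamma'+o(p)} .$$
Finally, $2d+N\le m$ for large $p$, because $\tau\alpha<\alpha_0$. Proposition 3.5 gives $\liminf(-n^{-1}\log\rho_c)\ge\tau\gamma'$. Letting $\sigma\uparrow1$ and $\tau\uparrow\min(1,\alpha_0/\alpha)$ proves the first inequality in (3.10). $\blacksquare$

**Corollary 3.10.** *Fix $1<c\le2$, and let $\delta_c^+=(1-c(p-2)/U)_+X$. As $p\to\infty$, every polynomial estimator $\delta_h$ of any degree that satisfies (3.2) has*
$$R(\delta_h,0)\ge\exp\Big(\frac p2\big(J(c)-\gamma_c(0)-o(1)\big)\Big)\,R(\delta_c^+,0),$$
*uniformly in $h$, and $J(c)-\gamma_c(0)>0$. In particular, for all large $p$, no polynomial estimator dominates $\delta_c^+$ under quadratic loss.*

**Proof.** By (2.1) and (2.2),
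$$R(\delta_c^+,0)\le p\,P\big(1/W>c(1-2/p)\big)\le e^{-nJ(c)+o(p)} .$$
The inequality now follows from Theorem 3.9. The estimator $\delta_c^+$ dominates $(1-c(p-2)/U)X$ by [1], so any estimator dominating $\delta_c^+$ satisfies (3.2). $\blacksquare$

## 4. Numerical results

The following table gives risk ratios to the MLE at the origin for $\omega=0$. For other weights, an entry $x$ becomes $\omega+(1-\omega)x$. The entries come from exact formulas. In particular, the estimator of degree two in [2] has risk $2-4(p-6)/((p-2)(p-4))$ at the origin.

| $p$ | James-Stein | Degree two, from [2] | Degree two, $\delta^*$ of (3.6) |
|---|---|---|---|
| 14 | 0.1429 | 0.1238 | 0.0476 |
| 18 | 0.1111 | 0.0992 | 0.0278 |
| 20 | 0.1000 | 0.0903 | 0.0222 |
| 24 | 0.0833 | 0.0765 | 0.0152 |

The last column cannot be lowered by any estimator of degree two.

For minimax estimators of the largest degree, we have $c=2$ and $a=0$, and (3.7) reads
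$$\mathbf K(k)=2\mathbf E(k).$$
This equation also governs the "one-ninth" constant for the best rational approximation of $e^{-x}$ on $[0,\infty)$; see [7]. Its solution is $k^2\approx0.8261$, and quadrature in (3.9) gives $\gamma_2(0)\approx0.196$. These decimal values are not used in any proof. Up to factors $e^{o(p)}$, the risks at the origin compare as follows.

| Estimator | Risk at the origin | Approximate rate |
|---|---|---|
| Best polynomial, without constraint | $2^{-p/2}$ | $e^{-0.347p}$ |
| Minimax positive part $\delta_2^+$ | at most $(2/e)^{p/2}$ | $e^{-0.153p}$ |
| Best minimax polynomial | $e^{-\gamma_2(0)p/2}$ | $e^{-0.098p}$ |

## 5. Appendix

**Proof of Lemma 2.2.** Let $y_i$ be the quantile of $\nu$ of order $i/d$, and put $P_d(x)=\prod_{i=1}^d(x-y_i)$. For an $L$-Lipschitz function $\varphi$,
$$\Big|d^{-1}\sum_i\varphi(y_i)-\int\varphi\,d\nu\Big|\le CL/d .$$
For real $x$ and $\eta>0$, take $\varphi(y)=\log|x+\mathrm i\eta-y|$. This function is $\eta^{-1}$-Lipschitz and is at least $\log|x-y|$. We get
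$$d^{-1}\log|P_d(x)|\le\Pi_\nu(x+\mathrm i\eta)+\frac C{\eta d}.$$
The potential is continuous and its gradient tends to $0$ at infinity, so it is uniformly continuous. Taking $\eta=d^{-1/2}$ shows that the supremum in the lemma is at most $o(1)$.

The function $y\mapsto\int_I\log|x-y|\,dx$ is continuous, and the empirical measures of the $y_i$ converge weakly to $\nu$. Hence $\int_I(d^{-1}\log|P_d|-\Pi_\nu)\to0$. So the maximum over $I$ is at least $-o(1)$. $\blacksquare$

**Proof of Lemma 2.3.** Let
$$d\nu(y)=\frac1{(1-\vartheta)\pi y}\sqrt{\frac{y-\vartheta^2}{1-y}}\;dy\qquad(\vartheta^2<y<1).$$
Cauchy's formula gives
$$\frac1z\sqrt{\frac{z-\vartheta^2}{z-1}}=\frac\vartheta z+(1-\vartheta)\int\frac{d\nu(y)}{z-y},$$
where the root tends to $1$ at infinity. Letting $z\to\infty$ shows that $\nu$ has mass one, and $\nu$ is regular.

On $(0,1)$, the derivative of $g$ is the real part of the boundary value of the left side. It is positive on $(0,\vartheta^2)$ and zero on $(\vartheta^2,1)$. We choose $K_\vartheta$ so that $g(1)=0$.

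For $P$ as in the lemma, $\log|P|-mg$ is subharmonic off $[\vartheta^2,1]$, including at $0$, and it is bounded above at infinity. The maximum principle gives the inequality. $\blacksquare$

**Proof of Lemma 3.8.** Let
$$q(z)=\sqrt{(z-a)(z-b)(c-z)}$$
be the branch that is holomorphic off $[a,b]\cup[c,\infty)$ and positive on $(b,c)$. It is negative on $(-\infty,a)$. Its boundary values from above are $\mathrm i|q|$ on $(a,b)$ and $-\mathrm i|q|$ on $(c,\infty)$.

The substitution $y=a+(b-a)\sin^2\phi$ and (3.7) give
$$\int_a^b\frac{y-1}{|q(y)|}\,dy=\frac2{\sqrt{c-a}}\big((c-1)\mathbf K(k)-(c-a)\mathbf E(k)\big)=0 .\tag{5.1}$$
In particular $b>1$. Define
$$\Lambda(z)=\frac1\pi\int_a^b\frac{(y-1)\,dy}{(z-y)|q(y)|}=\frac1{\pi(z-1)}\int_a^b\frac{(y-1)^2\,dy}{(z-y)|q(y)|},$$
where the second form follows from (5.1). Thus $\Lambda>0$ on $\mathbb R\setminus[a,b]$, and $\Lambda(z)=O(|z|^{-2})$ at infinity. Also $\Psi>0$ on $(-\infty,c)$.

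The function $(z-1)/q(z)$ is $O(|z|^{-1/2})$ at infinity. Cauchy's formula along the two cuts shows that it equals $\Lambda+\Psi$. We may therefore put
$$\Phi(z)=q(z)\Lambda(z)=z-1-q(z)\Psi(z).\tag{5.2}$$

*The functions $\alpha_c$ and $\gamma_c$.* By (5.2), $0<q\Psi<u-1$ on $(b,c)$. Since $J'(u)=(u-1)/u$, this gives $J(b)<\gamma_c(a)<J(c)$. Continuity of both functions on $[0,1)$ follows by dominated convergence. Clearly $\alpha_c(0)=1$. For $a>0$, (5.2) gives
$$\alpha_c(a)=-\Phi(0)=\sqrt{abc}\,\Lambda(0),\qquad0<\Lambda(0)\le\frac{(b-a)^2}{a\sqrt{c-b}} .$$
So $0<\alpha_c(a)<1$. As $a\to1$, we have $k\to0$ and $b-a\to0$, hence $\alpha_c(a)\to0$. Therefore $\alpha_c$ maps $[0,1)$ onto $(0,1]$.

*The measure.* Let $0<a<1$. The two forms in (5.2) show that $\Phi$ is continuous up to each side of the cuts, and that $\Phi(z)=O(|z|^{-1/2})$. Its boundary values from above are
$$\Phi_+=y-1-\mathrm i|q|\Psi\quad\text{on }[a,b],\qquad\Phi_+=-\mathrm i|q|\Lambda\quad\text{on }[c,\infty).$$
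Hence
$$d\mu(y)=-\frac{\operatorname{Im}\Phi_+(y)}{\pi y}\,dy$$
is a positive measure with support $[a,b]\cup[c,\infty)$. Its density is bounded and is $O(y^{-3/2})$ at infinity. Cauchy's formula gives
$$\Phi(z)=\int\frac{y\,d\mu(y)}{z-y}.$$
Taking $z=0$ shows that $\mu$ has mass $\alpha_c(a)$.

Let $\nu$ be the image of $\mu/\alpha_c(a)$ under $y\mapsto1/y$. Its support is $\Sigma$ and its density is $O(t^{-1/2})$, so it is regular.

*The potential.* The function $V(z)=v(1/z)$ equals $\int\log|1-y/z|\,d\mu(y)$. In the upper half-plane it is the real part of a primitive of $\Phi(z)/z$. Passing to the boundary, we obtain
$$V'(u)=\frac{\operatorname{Re}\Phi_+(u)}u\quad(u>0),\qquad V(\infty)=0 .$$
Thus $V=0$ on $[c,\infty)$. On $(b,c)$ we have $V'=q\Lambda/u>0$, so $V<0$ on $[b,c)$.

By (5.2), the derivative of $J-V$ behaves as follows.

* On $(0,a)$ it equals $q\Psi/u$, which is negative.
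* On $(a,b)$ it is zero.
* On $(b,c)$ it equals $q\Psi/u$, which is positive.
* On $(c,\infty)$ it equals $(u-1)/u$, which is positive.

So $J-V$ attains its minimum on $[a,b]$, where its value is
$$J(c)-\int_b^cq(u)\Psi(u)\frac{du}u=\gamma_c(a).$$
This proves ii). Finally, for $1\le u\le b$,
$$V(u)=J(u)-\gamma_c(a)\le J(b)-\gamma_c(a)<0,$$
which completes the proof of i). $\blacksquare$

## Conclusion

We have measured how much a minimax polynomial shrinkage estimator of a normal mean can gain at the origin, when the variance is known. At degree two the quadratic risk there can be $8/(p-2)$, where the term-by-term construction leaves it close to $2$. For growing degree we obtained matching upper and lower bounds on the logarithmic scale, up to the largest degree with finite risk. The least risk is then exponentially small in $p$, yet still exponentially larger than that of a positive-part estimator satisfying the same constraint.

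The results for growing degree are asymptotic, and the proofs give no explicit dimension from which the constructed estimators are minimax. We have not determined the exact order of $\rho_2(p,m)$ for each fixed $m\ge5$, nor the behaviour of $\rho_c(p,m)$ when $c$ tends to $1$ with $p$.

## References

[1] A. J. Baranchik, *Multiple regression and estimation of the mean of a multivariate normal distribution*, Technical Report 51, Stanford University, 1964.

[2] A. Benkhaled, M. Terbeche and A. Hamdaoui, Polynomials shrinkage estimators of a multivariate normal mean, arXiv:2107.14021, 2021.

[3] J. Berger, Bayesian robustness and the Stein effect, *J. Amer. Statist. Assoc.* 77 (1982), 358–368.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[5] P. J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in *Recent Advances in Statistics*, Academic Press, 1983, 511–528.

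[6] B. Efron and C. Morris, Stein's estimation rule and its competitors: an empirical Bayes approach, *J. Amer. Statist. Assoc.* 68 (1973), 117–130.

[7] A. A. Gonchar and E. A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, *Math. USSR Sbornik* 62 (1989), 305–348.

[8] Y. Y. Guo and N. Pal, A sequence of improvements over the James-Stein estimator, *J. Multivariate Anal.* 42 (1992), 302–317.

[9] B. E. Hansen, Shrinkage efficiency bounds, *Econometric Theory* 31 (2015), 860–879.

[10] J. L. Hodges and E. L. Lehmann, The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.* 23 (1952), 396–407.

[11] W. James and C. Stein, Estimation with quadratic loss, *Proc. Fourth Berkeley Symp.* 1 (1961), 361–379.

[12] T. F. Li and W. H. Kuo, Generalized James-Stein estimators, *Comm. Statist. Theory Methods* 11 (1982), 2249–2257.

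[13] G. G. Lorentz, Approximation by incomplete polynomials (problems and results), in *Padé and Rational Approximation*, Academic Press, 1977, 289–302.

[14] Y. Maruyama and A. Takemura, A new perspective on dominating the James-Stein estimator, arXiv:2509.17504, 2025.

[15] Y. Maruyama and A. Takemura, Improving the James-Stein estimator via q-number shrinkage, arXiv:2609.39614, 2026.

[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[17] E. B. Saff and R. S. Varga, Uniform approximation by incomplete polynomials, *Internat. J. Math. Math. Sci.* 1 (1978), 407–420.

[18] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp.* 1 (1956), 197–206.

[19] C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* 9 (1981), 1135–1151.

[20] A. Zellner, Bayesian and non-Bayesian estimation using balanced loss functions, in *Statistical Decision Theory and Related Topics V*, Springer, 1994, 377–390.
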